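\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[title]{appendix}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Minimax scale mixtures with any number of terms:\\
Equioscillation and a dichotomy for regular atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monahan and Stefanski conjectured that the best uniform approximation of the
logistic distribution function by a \(K\)-term normal-scale mixture has an error
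that equioscillates at \(2K\) positive points. Li proved this for \(K \le 11\)
with the help of numerically certified constants. We prove it for every \(K\),
without computation, and determine which atoms can replace the normal law. Let
the atom be the law of a symmetric variable \(X\) such that the density of
\(\log|X|\) is holomorphic and exponentially decaying in a strip. If
\(1/\E|X|^z\) is in the Laguerre--P\'olya class, then every scale mixture of the
atom with more than \(K\) scales has a unique best \(K\)-term approximation, even
when signed weights with unit sum are allowed. Its weights are positive, its
error equioscillates at exactly \(2K\) positive points, and the exact Remez
exchange converges to it from any starting reference. For every other such atom
and all large \(K\), the Haar property, the bound of \(2K\) extrema, and the de la
Vall\'ee Poussin inequality all fail, and equioscillation fails in some weighted
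uniform norm. Normal, Laplace, and Student atoms are of the first kind, and
logistic atoms are of the second. We also refute Li's plateau conjecture and
prove Li's Wronskian conjecture.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Write \(\Phi\) and \(\phi\) for the standard normal distribution function and
density. The sigmoid \(\Lambda(x) = 1/(1+e^{-x})\) equals
\(\int \Phi(sx)\,dq(s)\) for a probability measure \(q\) with a density on
\((0,\infty)\)~\cite{andrews,stefanski}. Monahan and Stefanski~\cite{monahan}
replaced \(q\) by the \(K\)-point measure that minimises the uniform error, and so
obtained a closed-form approximation of the logistic-normal integral. Theirs is
the case \(G = \Phi\), \(F = \Lambda\) of the problem
\begin{equation} \label{eq:problem}
    F(x) = \int_0^\infty G(sx)\,dq(s)
    \ \approx\ f(x) = \sum_{i=1}^K w_i\,G(s_i x),
    \qquad \sum_i w_i = 1,\quad s_i > 0,
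\end{equation}
in which the \emph{atom} \(G\) is a symmetric distribution function and \(F\) is
the \emph{target}. From computations for \(K \le 8\) they conjectured that the
optimal error has exactly \(2K\) extrema on \((0,\infty)\), equal in size and
alternating in sign.

Li~\cite{li} proved the conjecture, and the uniqueness of the optimum, whenever
the infimum is attained with \(K\) positive weights and distinct scales. That
hypothesis was verified for \(K \le 11\) from constants audited in
multiple-precision arithmetic. For larger \(K\) no equioscillating mixture was
found. Li conjectured that the minimax error is the same at \(K = 11, 12, 13\),
and obtained the smallest reported error with signed weights. Li also asked which
other atoms share the Haar property behind the proof, and proposed the logistic
atom as a candidate~\cite[Remark~2.6]{li}.

The closest classical result is Kammler's theorem~\cite{kammler} on the
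existence, uniqueness, positivity, and alternation of best exponential sums for
completely monotone functions. Braess's theory of
\(\gamma\)-polynomials~\cite{braess} develops such alternation criteria for
sign-regular kernels. The positive half of this paper belongs to that line. It
has to accommodate the unit-sum constraint and the possible escape of scales to
\(0\) or \(\infty\), which we do through the geometry of moment
spaces~\cite{karlin-studden}. The negative half adapts Schoenberg's use of Appell
polynomials~\cite{schoenberg}, and has a linear antecedent in the theorem of
Jones and Karlovitz~\cite{jones} that equioscillation for all continuous targets
characterises weak Chebyshev spaces. Here the family is nonlinear and the only
targets available are positive mixtures. Darrow~\cite{darrow} has recently found
sharp rates for Gaussian sums with free centres and piecewise analytic targets.
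Rates are not our subject.

This paper removes the restrictions on \(K\) and on the target, and identifies
the condition that a regular atom must satisfy. Regular atoms and atoms of
P\'olya type are defined in Section~\ref{sec:setup}. We make four contributions.
\begin{enumerate}
    \item For a regular atom of P\'olya type, every \(K\), and every target with
        more than \(K\) scales, we prove attainment, uniqueness among signed
        mixtures, positivity, and \(2K\)-point equioscillation
        (Theorem~\ref{thm:main}). This contains the Monahan--Stefanski
        conjecture in full.
    \item Under the same hypotheses the Remez exchange, in exact arithmetic,
        converges from every starting reference (Theorem~\ref{thm:remez}).
    \item For a regular atom that is not of P\'olya type, each of the three
        tools used in~\cite{li} fails for all large \(K\), and so does weighted
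        equioscillation (Theorem~\ref{thm:dichotomy}). The logistic atom is an
        example.
    \item For the logistic-normal problem, the minimax error decreases strictly,
        neither signed weights nor shifted means can lower it
        (Corollary~\ref{cor:logistic}), and Li's Wronskian identity holds for
        every \(K \ge 2\) (Proposition~\ref{prop:wronskian}).
\end{enumerate}

\section{The minimax scale mixture}
\label{sec:mixture}

In logarithmic coordinates a scale mixture is a convolution. This section sets
up the resulting sign counts and reduces the main theorem to the existence of
one equioscillating mixture, which Section~\ref{sec:exchange} constructs.

\subsection{Atoms, targets, and sign changes}
\label{sec:setup}

Let \(G\) be the distribution function of a symmetric variable \(X\) with a
density. Put \(A(t) = G(e^t)\) and \(\kappa = A'\). Then \(A\) increases from
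\(1/2\) to \(1\), and \(2\kappa\) is the density of \(\log|X|\). We call \(G\)
\emph{regular} if, for some \(\beta > 0\), the function \(\kappa\) extends
holomorphically to the strip \(|\operatorname{Im} t| < \beta\) and is
\(O(e^{-\beta|\operatorname{Re} t|})\) there. All atoms below are regular. Hence
\(\kappa\) and \(\kappa'\) are bounded on \(\R\), the convolution \(\kappa * \mu\)
is real-analytic for every finite signed measure \(\mu\), and
\(M(z) = \E|X|^z\) is holomorphic near \(0\). We say that \(G\) is of
\emph{P\'olya type} if \(\Psi = 1/M\) extends to an entire function of the
Laguerre--P\'olya class,
\begin{equation} \label{eq:LP}
    \Psi(z) = e^{-\gamma z^2 + \delta z} \prod_n (1+\delta_n z)\,e^{-\delta_n z},
    \qquad \gamma \ge 0,\quad \delta,\delta_n \in \R,\quad
    \sum_n \delta_n^2 < \infty .
\end{equation}
The normal atom is of P\'olya type. Section~\ref{sec:examples} verifies this and
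gives other examples.

Let \(\Sg_K\) be the set of sums \(f\) in~\eqref{eq:problem} with real weights,
and \(\F_K\) the subset with \(K\) positive weights and distinct scales. A target
is \emph{\(K\)-admissible} if its mixing measure \(q\), a probability measure on
\((0,\infty)\), has more than \(K\) support points. The error \(e = F - f\) is
odd, so only \(x > 0\) matters. A \emph{gauge} is a continuous function
\(\omega\) on \((0,\infty)\) that lies between two positive constants, and
\[
    \|e\|_\omega = \sup_{x>0} \omega(x)\,|e(x)|,
    \qquad \Delta_K^\star = \inf_{f \in \Sg_K} \|F-f\|_\omega .
\]
The gauge \(\omega \equiv 1\) gives the uniform norm \(\|\cdot\|_\infty\).

In the proofs we substitute \(x = e^t\) and \(s = e^{-a}\), keeping the letters
\(F, f, e, \omega, q\). Thus \(F(t) = \int A(t-a)\,dq(a)\),
\(f(t) = \sum_i w_i A(t-a_i)\), and \(e(\pm\infty) = 0\). The tangent space of
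\(\F_K\) at \(f\) is
\begin{equation} \label{eq:tangent}
    V = \operatorname{span}\bigl\{\kappa(t-a_i)\ (1 \le i \le K),\
        A(t-a_i) - A(t-a_1)\ (2 \le i \le K)\bigr\}.
\end{equation}

\begin{lemma}[Independence] \label{lem:indep}
    If \(\mu \ne 0\) is a finite signed measure with compact support, then
    \(\kappa * \mu \not\equiv 0\).
\end{lemma}

\begin{proof}
    The Fourier transform of \(\kappa\) has no zero near the origin. That of
    \(\mu\) is a nonzero entire function, so it does not vanish on an interval.
\end{proof}

A member of \(\F_K\) therefore determines its weights and scales. Also
\(\dim V = 2K-1\), because
\begin{equation} \label{eq:box}
    A(t-a) - A(t-a') = \int_a^{a'} \kappa(t-b)\,db .
\end{equation}

Write \(S(c)\) for the number of sign changes of a finite sequence \(c\), with
zeros discarded. For a function \(D\), let \(S(D)\) be the supremum of
\(S(D(t_1),\dots,D(t_n))\) over all \(t_1 < \dots < t_n\). An upper bound on
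\(S\) is preserved under pointwise limits. We say that \(D\) \emph{weakly
alternates} at \(t_1 < \dots < t_n\) if the numbers \((-1)^j D(t_j)\) are all
nonnegative or all nonpositive.

\begin{lemma}[Weak alternation] \label{lem:weak}
    Let \(D \not\equiv 0\) be real-analytic on \(\R\), with \(D(-\infty) = 0\),
    and let it weakly alternate at \(n\) points. Then \(S(D') \ge n-1\). If also
    \(D(+\infty) = 0\), then \(S(D') \ge n\).
\end{lemma}

\begin{proof}
    We may assume \((-1)^j D(t_j) \ge 0\). With \(t_0 = -\infty\), the increment
    of \((-1)^j D\) over \((t_{j-1},t_j)\) is nonnegative for \(1 \le j \le n\).
    By analyticity \(D\) is not constant on that interval, so \((-1)^j D' > 0\)
    somewhere in it. If \(D(+\infty) = 0\), the same holds for \(j = n+1\) with
    \(t_{n+1} = +\infty\).
\end{proof}

The P\'olya condition enters through one classical fact.

\begin{lemma}[Variation diminishing] \label{lem:vd}
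    If \(G\) is of P\'olya type and \(a_1 < \dots < a_n\), then
    \(S\bigl(\sum_j c_j\,\kappa(\cdot - a_j)\bigr) \le S(c_1,\dots,c_n)\) for all
    real \(c_j\).
\end{lemma}

Indeed, Schoenberg~\cite{schoenberg} proved that a continuous probability
density \(k\) whose bilateral Laplace transform is the reciprocal of a
function~\eqref{eq:LP} has a totally positive kernel \(k(t-a)\). Totally positive
matrices do not increase the number of sign changes~\cite[Chapter~5]{karlin}.

\begin{proposition}[Sign counts] \label{prop:counts}
    Let \(G\) be of P\'olya type.
    \begin{enumerate}
        \item[(a)] If \(\mu\) is a finite positive measure on \(\R\) and \(\nu\)
            is a signed measure on \(m\) points, then
            \(S(\kappa * (\mu - \nu)) \le 2m\).
        \item[(b)] Let \(D\) be a difference of two members of \(\Sg_K\), or an
            element of \(V\). If \(D\) weakly alternates at \(2K\) points, then
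            \(D \equiv 0\).
    \end{enumerate}
\end{proposition}

\begin{proof}
    A sequence with at most \(m\) negative entries has at most \(2m\) sign
    changes. Lemma~\ref{lem:vd} therefore gives (a) for finitely supported
    \(\mu\), and weak approximation gives the general case. In (b), \(D'\) is a
    combination of at most \(2K\) translates of \(\kappa\), or a pointwise limit
    of such combinations. So \(S(D') \le 2K-1\). Since \(D(\pm\infty) = 0\),
    Lemma~\ref{lem:weak} forces \(D \equiv 0\).
\end{proof}

\subsection{Attainment, uniqueness, and equioscillation for every \texorpdfstring{\(K\)}{K}}

Put \(\sigma_j = (-1)^{j-1}\). The next statement takes the place of the
numerical certificates of~\cite{li}. It is proved in Section~\ref{sec:exchange}
from the results above.

\begin{proposition}[An equioscillating mixture exists] \label{prop:exists}
    Let \(G\) be of P\'olya type, \(F\) a \(K\)-admissible target, and \(\omega\)
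    a gauge. There are \(f^\star \in \F_K\) and \(t_1 < \dots < t_{2K}\) such
    that \(e^\star = F - f^\star\) satisfies
    \(\sigma_j\,\omega(t_j)\,e^\star(t_j) = \|e^\star\|_\omega > 0\) for all \(j\).
\end{proposition}

\begin{theorem}[Minimax mixtures] \label{thm:main}
    Let \(G\) be a regular atom of P\'olya type, \(K \ge 1\), \(F\) a
    \(K\)-admissible target, and \(\omega\) a gauge.
    \begin{enumerate}
        \item[(i)] The infimum \(\Delta_K^\star\) is positive and is attained by
            exactly one function \(f_K^\star \in \Sg_K\). This function has \(K\)
            positive weights and distinct scales.
        \item[(ii)] There are \(0 < x_1 < \dots < x_{2K}\) with
            \(\omega(x_j)(F - f_K^\star)(x_j) = \sigma_j \Delta_K^\star\). For no
            other \(f \in \Sg_K\) does \(\omega\,(F-f)\) attain its largest
            modulus with alternating signs at \(2K\) points.
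        \item[(iii)] If \(\omega \equiv 1\), the \(x_j\) are the only local
            extrema of \(F - f_K^\star\) on \((0,\infty)\).
    \end{enumerate}
\end{theorem}

\begin{proof}
    Take \(f^\star\) from Proposition~\ref{prop:exists}. Suppose that
    \(f \in \Sg_K\) has error \(e\) with
    \(\|e\|_\omega \le \|e^\star\|_\omega\). Then \(f - f^\star = e^\star - e\)
    weakly alternates at the \(t_j\), so \(f = f^\star\) by
    Proposition~\ref{prop:counts}(b). This proves (i) and the first claim of
    (ii). If the weighted error of some \(f \in \Sg_K\) equioscillates at \(2K\)
    points, then \(e - e^\star\) weakly alternates at those points, because
    \(\|e^\star\|_\omega \le \|e\|_\omega\). Again \(f = f^\star\).

    The error \(e^\star\) is analytic and not constant, so its local extrema are
    the points where its derivative changes sign. By
    Proposition~\ref{prop:counts}(a) there are at most \(2K\) of them. When
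    \(\omega \equiv 1\) the \(t_j\) account for all of them.
\end{proof}

\begin{corollary}[Strict decrease and interlacing] \label{cor:strict}
    Under the hypotheses of Theorem~\ref{thm:main},
    \(\Delta_{K+1}^\star < \Delta_K^\star\). If \(F\) is also
    \((K+1)\)-admissible, the scales \(s_i\) of \(f_K^\star\) and \(s_i'\) of
    \(f_{K+1}^\star\) satisfy \(s_1' < s_1 < s_2' < \dots < s_K < s_{K+1}'\).
\end{corollary}

\begin{proof}
    If \(q\) has exactly \(K+1\) support points, then \(\Delta_{K+1}^\star = 0\).
    Otherwise \(f_K^\star\) belongs to \(\Sg_{K+1}\) and, by
    Lemma~\ref{lem:indep}, differs from the unique minimiser \(f_{K+1}^\star\).
    The decrease is therefore strict. It follows that
    \(D = f_{K+1}^\star - f_K^\star\) has sign \(\sigma_j\) at the \(2K\)
    alternation points of \(f_K^\star\), so \(S(D') \ge 2K\) by
    Lemma~\ref{lem:weak}. Now \(D'\) is a sum of \(K+1\) positive and \(K\)
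    negative multiples of translates of \(\kappa\). By Lemma~\ref{lem:vd} the
    \(2K+1\) translates are distinct and their coefficients alternate in sign.
\end{proof}

\section{The exchange algorithm}
\label{sec:exchange}

This section constructs the equioscillating mixture, under the hypotheses of
Proposition~\ref{prop:exists}. A \emph{reference} is a vector
\(t_1 < \dots < t_{2K}\), and its \emph{levelled equations} are
\begin{equation} \label{eq:level}
    \omega(t_j)\,\bigl(F(t_j) - f(t_j)\bigr) = \sigma_j h,
    \qquad j = 1,\dots,2K,
\end{equation}
with unknowns \(f\) and \(h\). We solve them by convexity and then move the
reference.

\subsection{The levelled equations}

Extend \(A\) continuously to \([-\infty,\infty]\). For a given reference define
the vectors
\[
    \alpha(a) = \bigl(\omega(t_j)\,A(t_j - a)\bigr)_{j=1}^{2K},
    \qquad y = \int \alpha\,dq, \qquad \sigma = (\sigma_j)_{j=1}^{2K}.
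\]
A \emph{levelled triple} \((h,\nu,\ell)\) consists of a number \(h > 0\), a
probability measure \(\nu\) on \([-\infty,\infty]\), and a vector \(\ell\) with
\(\sum_j|\ell_j| = 1\), such that
\begin{equation} \label{eq:triple}
    \int \alpha\,d\nu = y - h\sigma, \qquad
    \ell \cdot \alpha(a) \ge \ell \cdot (y - h\sigma)
    \quad\text{for all } a \in [-\infty,\infty].
\end{equation}

\begin{lemma}[Levelled triples] \label{lem:triple}
    Every reference has a levelled triple. In any such triple, \(\nu\) is
    supported on exactly \(K\) points, all finite, and \(\sigma_j\ell_j > 0\) for
    every \(j\). The mixture \(f = \int A(\cdot - a)\,d\nu(a) \in \F_K\) and the
    level \(h\) form the only solution of~\eqref{eq:level} in
    \(\Sg_K \times \R\). Moreover,
    \begin{equation} \label{eq:average}
        h \ge \sum_{j=1}^{2K} |\ell_j|\,\sigma_j\,\omega(t_j)\,
            (F - \tilde f)(t_j)
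        \qquad\text{for all } \tilde f \in \F_K .
    \end{equation}
\end{lemma}

\begin{proof}
    We begin with a count. For \(\ell \ne 0\) put \(H(a) = \ell\cdot\alpha(a)\),
    so that \(H'(a) = -\sum_j \ell_j\omega(t_j)\kappa(t_j - a)\). By
    Lemmas~\ref{lem:indep} and~\ref{lem:vd}, applied in the variable \(-a\), the
    analytic function \(H\) is not constant and \(S(H') \le S(\ell)\). Suppose
    that \(H\) attains its minimum over \([-\infty,\infty]\) at \(m\) finite
    points and \(b\) infinite ones. The derivative takes negative values
    arbitrarily near each minimiser on its left, and positive values arbitrarily
    near it on its right. An infinite minimiser has only one side. This gives
    \(2m+b\) values of alternating sign, and so
    \begin{equation} \label{eq:count}
        2m + b - 1 \le S(\ell) \le 2K-1 .
    \end{equation}

    Let \(\mathcal C\) be the convex hull of \(\alpha([-\infty,\infty])\). It is
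    compact and contains \(y\). If \(y\) were not an interior point, a
    supporting functional \(\ell\) at \(y\) would confine \(q\) to the finite
    minimisers of \(H\). By~\eqref{eq:count} there are at most \(K\) of these,
    contrary to admissibility. So the largest \(h\) with
    \(y - h\sigma \in \mathcal C\) is positive. A representing measure and a
    normalised supporting functional at this boundary point complete a levelled
    triple.

    Now take any levelled triple. By~\eqref{eq:triple}, \(\nu\) is carried by
    the minimisers of \(H\), so it has \(m \le K\) finite support points. The
    error \(e = F - f\) satisfies \(\sigma_j e(t_j) > 0\) and
    \[
        e(-\infty) = -\tfrac12\,\nu(\{-\infty\}) \le 0, \qquad
        e(+\infty) = \tfrac12\,\nu(\{+\infty\}) \ge 0 .
    \]
    Since \(\sigma_1 = 1\) and \(\sigma_{2K} = -1\), the increments of \(e\) over
    the \(2K+1\) intervals cut out by the reference alternate strictly in sign.
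    Thus \(S(e') \ge 2K\). Mass at \(\pm\infty\) does not contribute to \(e'\),
    so Proposition~\ref{prop:counts}(a) gives \(m \ge K\). Hence \(m = K\),
    and~\eqref{eq:count} shows that \(H\) has no infinite minimiser and that
    \(S(\ell) = 2K-1\). In particular \(\nu\) has no mass at \(\pm\infty\).

    Integrating the inequality in~\eqref{eq:triple} against \(q\) gives
    \(\ell\cdot\sigma \ge 0\). The entries of \(\ell\) alternate strictly, so
    \(\sigma_j\ell_j > 0\) and \(\ell\cdot\sigma = 1\). Integrating the same
    inequality against the mixing measure of \(\tilde f\)
    gives~\eqref{eq:average}. Finally, the difference of two solutions
    of~\eqref{eq:level} weakly alternates at the reference, and so vanishes by
    Proposition~\ref{prop:counts}(b).
\end{proof}

The error of the levelled mixture has a zero between any two neighbouring
reference points. It has no further zero, since \(2K\) zeros and the limits
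\(e(\pm\infty) = 0\) would produce \(2K+1\) local extrema, contrary to
Proposition~\ref{prop:counts}(a). Its \(2K-1\) zeros therefore cut \(\R\) into
\(2K\) \emph{sign intervals}. The \(j\)th contains \(t_j\), and \(e\) has sign
\(\sigma_j\) on it. Every step of Algorithm~\ref{alg:remez} is thus defined.

\begin{algorithm}[htbp]
    \caption{Remez exchange for a \(K\)-term scale mixture}
    \label{alg:remez}
    \begin{algorithmic}[1]
        \Require any reference \(t_1 < \dots < t_{2K}\)
        \For{\(n = 0, 1, 2, \dots\)}
            \State Solve~\eqref{eq:level} for \(f_n \in \F_K\) and \(h_n > 0\),
                and set \(e_n \gets F - f_n\)
            \State Replace each \(t_j\) by a maximiser of \(\omega|e_n|\) on the
                \(j\)th sign interval of \(e_n\)
        \EndFor
    \end{algorithmic}
\end{algorithm}

\subsection{Convergence from every reference}

Inequality~\eqref{eq:average} lets the convergence proof for the linear exchange
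algorithm~\cite{cheney} go through for this nonlinear family.

\begin{theorem}[Global convergence] \label{thm:remez}
    Under the hypotheses of Theorem~\ref{thm:main}, and for any starting
    reference, the weights and scales of \(f_n\) converge to those of
    \(f_K^\star\). There is \(\lambda \in (0,1)\), depending on the problem and on
    the run, such that
    \[
        0 \le \Delta_K^\star - h_n \le (1-\lambda)^n \Delta_K^\star, \qquad
        0 \le \|e_n\|_\omega - \Delta_K^\star
          \le \lambda^{-1}(1-\lambda)^n \Delta_K^\star .
    \]
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:exists} and Theorem~\ref{thm:remez}]
    Choose a levelled triple \((h_n,\nu_n,\ell^{(n)})\) for the \(n\)th reference,
    and put \(\lambda_n = \min_j|\ell_j^{(n)}|\). At reference \(n+1\), all the
    numbers \(\sigma_j\omega(t_j)e_n(t_j)\) are at least \(h_n\), and one of them
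    equals \(\|e_n\|_\omega\). Taking \(\tilde f = f_n\) in~\eqref{eq:average}
    gives
    \begin{equation} \label{eq:ascent}
        h_{n+1} \ge h_n + \lambda_{n+1}\bigl(\|e_n\|_\omega - h_n\bigr) \ge h_n .
    \end{equation}
    The levels are bounded by \(\sup\omega\), so they increase to a limit
    \(h^\star > 0\).

    Put \(c = h_0/\sup\omega\). We have \(1/2 \le f_n \le 1\) and
    \(|e_n'| \le \|\kappa\|_\infty\). Every reference of the run therefore
    satisfies
    \[
        F(t_1) - \tfrac12 \ge c, \qquad 1 - F(t_{2K}) \ge c, \qquad
        t_{j+1} - t_j \ge 2c/\|\kappa\|_\infty .
    \]
    So the references stay in a compact set of strictly increasing vectors. Any
    subsequence has a further subsequence along which the references and the
    \(\ell^{(n)}\) converge and the \(\nu_n\) converge weakly on
    \([-\infty,\infty]\). The function \(\omega(t)A(t-a)\) is continuous on
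    \(\R \times [-\infty,\infty]\), so~\eqref{eq:triple} passes to the limit.
    Each such limit is thus a levelled triple with level \(h^\star\). By
    Lemma~\ref{lem:triple} its vector \(\ell\) has no zero entry. Consequently
    \(\lambda = \inf_n \lambda_n > 0\), and~\eqref{eq:ascent} gives
    \(\|e_n\|_\omega \to h^\star\).

    By Lemma~\ref{lem:triple} again, the mixture \(f^\star\) of a limit triple
    lies in \(\F_K\). It is a pointwise limit of iterates, so
    \(\|F - f^\star\|_\omega \le h^\star\), and it solves~\eqref{eq:level} at
    level \(h^\star\). This proves Proposition~\ref{prop:exists}, and with it
    Theorem~\ref{thm:main}.

    It follows that \(h^\star = \Delta_K^\star\) and that every limit mixture is
    \(f_K^\star\). So \(\nu_n\) converges weakly to the mixing measure of
    \(f_K^\star\). All these measures have exactly \(K\) support points, so the
    weights and scales converge. Since \(\|e_n\|_\omega \ge \Delta_K^\star\),
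    inequality~\eqref{eq:ascent} yields
    \(\Delta_K^\star - h_{n+1} \le (1-\lambda)(\Delta_K^\star - h_n)\). It also
    yields \(\|e_n\|_\omega - h_n \le (\Delta_K^\star - h_n)/\lambda\). These give
    the two stated bounds.
\end{proof}

\begin{remark}[Stationary points]
    For a fixed reference, the Jacobian of~\eqref{eq:level} is nonsingular
    throughout \(\F_K \times \R\). A null vector would give a tangent vector that
    weakly alternates at the reference, and Proposition~\ref{prop:counts}(b)
    makes it zero. The squared residual therefore has no stationary point there
    other than the solution. This concerns exact arithmetic, and it does not
    bound the condition numbers met by the solvers of~\cite{li}.
\end{remark}

\section{Atoms beyond the P\'olya class}
\label{sec:converse}

Li's analysis rests on three tools, namely the Haar property, the bound on the
number of extrema, and the de la Vall\'ee Poussin inequality. This section shows
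that each of them, if it holds for infinitely many \(K\), forces the atom to be
of P\'olya type. The same is true of equioscillation in all gauges.

\subsection{The dichotomy}

For a given atom and a given \(K\), consider the following statements. In each of
them \(F\) ranges over all \(K\)-admissible targets.
\begin{enumerate}
    \item[\((\mathrm H_K)\)] At every \(f \in \F_K\), each nonzero tangent vector
        has at most \(2K-2\) zeros on \((0,\infty)\).
    \item[\((\mathrm X_K)\)] For every \(f \in \F_K\), the error \(F - f\) has at
        most \(2K\) local extrema on \((0,\infty)\).
    \item[\((\mathrm V_K)\)] If \(f \in \F_K\) and \(F - f\) alternates in sign at
        \(2K\) positive points with modulus at least \(\delta > 0\), then
        \(\|F - \tilde f\|_\infty \ge \delta\) for all \(\tilde f \in \F_K\).
    \item[\((\mathrm E_K)\)] For every gauge, \(\|F - f\|_\omega\) has a minimiser
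        over \(\F_K\) whose weighted error attains its largest modulus with
        alternating signs at \(2K\) positive points.
\end{enumerate}

\begin{theorem}[Dichotomy] \label{thm:dichotomy}
    Let \(G\) be a regular atom. If \(G\) is of P\'olya type, all four statements
    hold for every \(K\). Otherwise there is \(K_0\) such that all four fail for
    every \(K \ge K_0\).
\end{theorem}

Expand \(\Psi(z) = 1/M(z) = \sum_j \gamma_j z^j/j!\) near the origin, write
\(\partial\) for differentiation, and define the Appell polynomials
\[
    R_n(t) = \Psi(\partial)\,t^n = \sum_{j=0}^n \binom nj \gamma_j\,t^{n-j}.
\]
The criterion of Jensen, P\'olya, and Schur~\cite{polya-schur,craven} states that
a real power series with \(\gamma_0 = 1\) represents a function of the
form~\eqref{eq:LP} if and only if every \(R_n\) has only real zeros. The next
lemma turns a nonreal zero into an excess of sign changes.

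\begin{lemma}[Oscillating directions] \label{lem:osc}
    Suppose that \(G\) is not of P\'olya type. For every sufficiently large
    \(K\) there are \(a_0 < a_1 < \dots < a_K\) such that the space \(V\)
    of~\eqref{eq:tangent} contains a function \(v\) with \(S(v) \ge 2K-1\), and
    the space
    \[
        U = V + \operatorname{span}\{A(t-a_0) - A(t-a_1)\}
    \]
    contains a function \(u\) with \(S(u) \ge 2K\).
\end{lemma}

\begin{proof}
    Some \(R_{n_0}\) has a nonreal zero. Since \(R_n' = nR_{n-1}\), Rolle's
    theorem shows that every \(R_n\) with \(n \ge n_0\) has one. Let
    \(2K-1 \ge n_0\), and put
    \[
        P_V(a) = \prod_{i=1}^K (a-a_i)^2, \qquad P_U(a) = (a-a_0)\,P_V(a).
    \]
    Let \(W\) be either \(V\) or \(U\), and let \(n = \dim W\). By
    Lemma~\ref{lem:indep} and~\eqref{eq:box}, \(n\) is \(2K-1\) or \(2K\)
    respectively. The polynomial \(R = \Psi(\partial)P_W'\) has degree \(n\), and
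    it tends to \((n+1)R_n\) as all the \(a_i\) tend to \(0\). Fix distinct
    \(a_i\) so close to \(0\) that \(R\) has a nonreal zero for both choices of
    \(W\).

    By Taylor's formula,
    \[
        2\int_\R R(t)\,\kappa(t-a)\,dt = \E\,R(a + \log|X|)
            = M(\partial)R(a) = P_W'(a).
    \]
    The right side vanishes at \(a_1,\dots,a_K\), and its integral between any
    two zeros of \(P_W\) is zero. By~\eqref{eq:box} and Fubini's theorem,
    \(\int R\psi = 0\) for every \(\psi \in W\). The integrals converge because
    \(\kappa\) decays exponentially.

    The polynomial \(R\) has fewer than \(n\) real zeros. So \(\R\) can be cut
    into \(n\) nondegenerate intervals \(I_1,\dots,I_n\), inside each of which
    \(R\) has a constant sign \(\epsilon_j\). The linear map
    \[
        W \to \R^n, \qquad
        \psi \mapsto \Bigl(\int_{I_j} \psi\,|R|\Bigr)_{j=1}^n,
    \]
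    has range orthogonal to \((\epsilon_j)\), so it annihilates some
    \(\psi \not\equiv 0\). This analytic function does not vanish identically on
    any \(I_j\), and so takes both signs in each of them. Hence
    \(S(\psi) \ge n\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
    Let \(G\) be of P\'olya type. A tangent vector with \(2K-1\) zeros weakly
    alternates at these zeros together with any one further point, so
    Proposition~\ref{prop:counts}(b) gives \((\mathrm H_K)\). If
    \((\mathrm V_K)\) failed, \(\tilde f - f\) would alternate strictly at \(2K\)
    points, which the same proposition forbids. By Theorem~\ref{thm:main}(i) no
    error vanishes identically, so Proposition~\ref{prop:counts}(a) gives
    \((\mathrm X_K)\). Theorem~\ref{thm:main} contains \((\mathrm E_K)\).

    Now suppose that \(G\) is not of P\'olya type, and take \(K\), \(a_i\), \(v\),
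    and \(u\) from Lemma~\ref{lem:osc}. The function \(v\) refutes
    \((\mathrm H_K)\).

    Let \(f_0 = K^{-1}\sum_{i=1}^K A(\cdot - a_i)\). Parametrise the nearby
    members of \(\F_K\) as \(f_\theta\), where \(\theta \in \R^{2K-1}\) lists the
    increments of \(w_2,\dots,w_K\) and \(a_1,\dots,a_K\). The parameter
    derivatives of order at most two are bounded uniformly in \(t\). Hence
    \begin{equation} \label{eq:taylor}
        f_\theta = f_0 + v_\theta + O(|\theta|^2) \quad\text{uniformly on } \R,
    \end{equation}
    where \(\theta \mapsto v_\theta\) is a linear isomorphism onto \(V\). For
    \(0 < \varepsilon < 1\) define
    \begin{equation} \label{eq:target}
        F_\varepsilon = f_0 + \varepsilon u_0, \qquad
        u_0 = A(\cdot - a_0) - f_0 \in U \setminus V .
    \end{equation}
    This is a positive mixture with \(K+1\) scales, so it is \(K\)-admissible.

    The condition \(S(u) \ge 2K\) survives small perturbations within \(U\) and
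    multiplication by nonzero constants. We may therefore assume that
    \(u = u_0 - v_\theta\) for some \(\theta\). Then
    \((F_\varepsilon - f_{\varepsilon\theta})/\varepsilon \to u\) as
    \(\varepsilon \to 0\). For small \(\varepsilon\) this error changes sign at
    least \(2K\) times and vanishes at \(\pm\infty\), so it has at least \(2K+1\)
    local extrema. This refutes \((\mathrm X_K)\).

    Write \(v = v_\xi\). For a small fixed \(\eta > 0\), the function
    \(f_0 - f_{\eta\xi}\) alternates in sign at \(2K\) points, with modulus at
    least \(2\delta\) for some \(\delta > 0\). For small \(\varepsilon\), the
    error \(F_\varepsilon - f_{\eta\xi}\) alternates there with modulus at least
    \(\delta\), whereas \(\|F_\varepsilon - f_0\|_\infty < \delta\). This refutes
    \((\mathrm V_K)\).

    Appendix~\ref{sec:gauge} refutes \((\mathrm E_K)\) for the same targets
    \(F_\varepsilon\), by means of a gauge concentrated where \(v\) alternates.
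\end{proof}

\subsection{Examples and the logistic atom}
\label{sec:examples}

Table~\ref{tab:atoms} applies the criterion to familiar laws. All of them are
regular. For the first four this follows from the explicit density, continued to
a narrow sector around the positive axis. A symmetric stable density \(g\) is a
bounded normal-scale mixture that is \(O(x^{-1-\alpha})\) at infinity, and the
mixture representation gives \(|g(x)| \le g(\sqrt{\operatorname{Re} x^2})\) in
such a sector.

\begin{table}[htbp]
    \footnotesize
    \centering
    \caption{Absolute moments \(M(z) = \E|X|^z\), up to a factor \(c_1c_2^z\)
    with \(c_1, c_2 > 0\). The exponential-power law with \(p = 1\) is the
    Laplace law.}
    \label{tab:atoms}
    \begin{tabular}{lll}
        \toprule
        Atom & \(M(z)\) & P\'olya type \\
        \midrule
        Normal & \(\Gamma((z+1)/2)\) & yes \\
        Exponential power, density \(\propto e^{-|x|^p}\), \(p > 0\)
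            & \(\Gamma((z+1)/p)\) & yes \\
        Student, \(r > 0\) degrees of freedom
            & \(\Gamma((z+1)/2)\,\Gamma((r-z)/2)\) & yes \\
        Logistic & \(\Gamma(z+1)\,(1-2^{1-z})\,\zeta(z)\) & no \\
        Symmetric stable, index \(0 < \alpha < 2\)
            & \(\Gamma((z+1)/2)\,\Gamma(1-z/\alpha)/\Gamma(1-z/2)\)
            & iff \(2/\alpha \in \mathbb N\) \\
        \bottomrule
    \end{tabular}
\end{table}

The first three entries follow from the Weierstrass product for \(1/\Gamma\). In
the stable case \(1/M\) has a pole at \(z = 2\) unless \(2/\alpha\) is an integer.
When it is an integer, Gauss's multiplication formula cancels the factor
\(\Gamma(1-z/2)\) and leaves a product of gamma functions. The total positivity
of stable kernels was studied by Simon~\cite{simon}.

For the logistic atom, \(M\) is holomorphic on \(\operatorname{Re} z > -1\) and
vanishes at \(z = 1 + 2\pi i/\log 2\). So \(1/M\) is not entire, and
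Theorem~\ref{thm:dichotomy} answers the question
of~\cite[Remark~2.6]{li} in the negative.

\begin{corollary}[Logistic atoms]
    For \(G = \Lambda\), each of \((\mathrm H_K)\), \((\mathrm X_K)\),
    \((\mathrm V_K)\), and \((\mathrm E_K)\) fails for all sufficiently large
    \(K\).
\end{corollary}

\section{Application to the logistic-normal integral}
\label{sec:application}

We return to \(G = \Phi\), \(F = \Lambda\), and \(\omega \equiv 1\), and work in
the variable \(x\). The mixing measure has a density, so the target is
\(K\)-admissible for every \(K\).

For normal atoms the class of competitors can be enlarged further. Kalai, Moitra,
and Valiant~\cite{kalai} proved that a nontrivial linear combination of \(N\)
normal densities with distinct variances and arbitrary means has at most
\(2N-2\) real zeros. Perturbing the variances shows that any combination of
\(N\) normal densities has at most \(2N-2\) sign changes.

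\begin{corollary}[The Monahan--Stefanski conjecture] \label{cor:logistic}
    For every \(K \ge 1\), the sigmoid \(\Lambda\) has a unique best uniform
    approximation on \(\R\) among all functions
    \begin{equation} \label{eq:shifted}
        \sum_{i=1}^K w_i\,\Phi(s_i x + b_i), \qquad w_i, b_i \in \R,\quad s_i > 0 .
    \end{equation}
    It has all \(b_i = 0\), distinct scales, and positive weights with unit sum.
    Its error has exactly \(2K\) local extrema on \((0,\infty)\), with values
    \(\Delta_K^\star, -\Delta_K^\star, \dots, -\Delta_K^\star\) in that order. The
    sequence \(\Delta_K^\star\) is strictly decreasing.
\end{corollary}

\begin{proof}
    In view of Theorem~\ref{thm:main} and Corollary~\ref{cor:strict}, only the
    comparison with~\eqref{eq:shifted} remains. Let \(f\) have that form and
    uniform error at most \(\Delta_K^\star\). The error of \(f_K^\star\) is odd, so
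    it equioscillates at the \(4K\) points \(\pm x_j\). Hence
    \(D = f - f_K^\star\) weakly alternates there, and \(D(-\infty) = 0\). If
    \(D \not\equiv 0\), Lemma~\ref{lem:weak} gives \(S(D') \ge 4K-1\). But \(D'\)
    is a combination of \(2K\) normal densities, so \(S(D') \le 4K-2\).
\end{proof}

In particular \(\Delta_{13}^\star < \Delta_{12}^\star < \Delta_{11}^\star\), which
refutes the plateau conjecture~\cite[Conjecture~4.1]{li}. The mixtures certified
in~\cite{li} at \(K = 14,\dots,17\), and the signed mixture at \(K = 22\), are
reported there to have fewer than \(2K\) critical points. Given those counts,
each is strictly worse than a positive mixture with the same number of terms.

Averaging~\eqref{eq:shifted} over a normal argument with mean \(\eta\) and
variance \(v\) gives the closed form
\(\sum_i w_i\Phi\bigl((s_i\eta + b_i)/\sqrt{1+s_i^2 v}\bigr)\) for the
logistic-normal integral. Its worst error over \((\eta,v)\) equals the uniform
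error of~\eqref{eq:shifted}, since averaging cannot increase that error and
\(v \to 0\) recovers it. The minimax mixture therefore gives the unique best
\(K\)-term formula of this kind.

\section{Conclusions}
\label{sec:conclusions}

The Monahan--Stefanski conjecture holds for every number of terms. It extends to
every admissible scale mixture of a regular atom of P\'olya type, and the exact
exchange algorithm finds the optimum from any reference. Among regular atoms, the
P\'olya condition is also necessary for equioscillation at every \(K\), target,
and gauge, and for each of the three tools of~\cite{li} to hold at every \(K\).

We leave three questions open. Our counterexample to equioscillation uses a
nonconstant gauge, and we do not know whether equioscillation in the uniform norm
alone forces the P\'olya condition. We have not found the first \(K\) at which
logistic atoms lose the Haar property. Finally, we give no lower bound on the
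constant \(\lambda\) of Theorem~\ref{thm:remez} in terms of \(K\).

\begin{appendices}

\section{Failure of equioscillation: The construction of the gauge}
\label{sec:gauge}

This appendix completes the proof of Theorem~\ref{thm:dichotomy}, in the notation
of~\eqref{eq:taylor} and~\eqref{eq:target}. After changing the sign of
\(v = v_\xi\) if necessary, choose \(t_1 < \dots < t_{2K}\) with
\(\sigma_j v(t_j) > 0\).

\paragraph{The gauge}
The determinant of a basis of \(U\) evaluated at \(2K\) points is an analytic
function of those points, and by linear independence it is not identically zero.
After moving the \(t_j\) slightly we may assume that it is nonzero at
\((t_1,\dots,t_{2K})\). There is then \(C \ge 1\) with
\[
    \|\psi\|_\infty \le C \max_j |\psi(t_j)| \qquad\text{for all } \psi \in U .
\]
The unit ball of \(U\) is equicontinuous. Choose disjoint compact intervals
\(J_j\), centred at the \(t_j\), so short that \(\sigma_j v > 0\) on \(J_j\) and
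that every \(\psi \in U\) has oscillation at most \(\|\psi\|_\infty/C\) on \(J_j\).
Let \(\omega\) be continuous with values in \([1/(2C),1]\), equal to \(1\) at each
\(t_j\) and to \(1/(2C)\) outside the \(J_j\).

Suppose that \((\mathrm E_K)\) holds. For each \(\varepsilon\) let
\(f^\varepsilon \in \F_K\) be a best approximation to \(F_\varepsilon\) whose error
\(e_\varepsilon\) equioscillates at \(2K\) points in this gauge.

\paragraph{The minimiser is close to \(f_0\)}
We have \(\|e_\varepsilon\|_\omega \le \|F_\varepsilon - f_0\|_\omega \to 0\), so
\(f^\varepsilon \to f_0\) uniformly as \(\varepsilon \to 0\). Any weak limit on
\([-\infty,\infty]\) of the mixing measures has at most \(K\) support points and
represents \(f_0\). It has no mass at \(\pm\infty\), because
\(f_0(-\infty) = 1/2\) and \(f_0(+\infty) = 1\). By Lemma~\ref{lem:indep} it is the
mixing measure of \(f_0\), which has exactly \(K\) support points. Thus
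\(f^\varepsilon = f_{\theta(\varepsilon)}\) for small \(\varepsilon\), with
\(\theta(\varepsilon) \to 0\).

Put \(\psi_\varepsilon = \varepsilon u_0 - v_{\theta(\varepsilon)} \in U\) and
\(N = \|\psi_\varepsilon\|_\infty\). Since \(u_0 \notin V\), the norm \(N\) is at
least a fixed positive multiple of \(\varepsilon + |\theta(\varepsilon)|\).
By~\eqref{eq:taylor}, \(\|e_\varepsilon - \psi_\varepsilon\|_\infty = o(N)\).

\paragraph{The extremal set}
The choice of \(C\), \(J_j\), and \(\omega\) now gives
\[
    \|e_\varepsilon\|_\omega \ge \Bigl(\frac1C - o(1)\Bigr)N, \qquad
    \sup_{t \notin \bigcup_j J_j} \omega|e_\varepsilon|
        \le \Bigl(\frac1{2C} + o(1)\Bigr)N, \qquad
    \operatorname*{osc}_{J_j} e_\varepsilon \le \Bigl(\frac1C + o(1)\Bigr)N .
\]
Let \(Z = \{t : \omega(t)|e_\varepsilon(t)| \ge \frac34\|e_\varepsilon\|_\omega\}\),
and take \(\varepsilon\) small. The first two estimates place \(Z\) inside
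\(\bigcup_j J_j\). Two points of \(Z \cap J_j\) with errors of opposite sign would
make the oscillation at least \((3/(2C) - o(1))N\), since \(\omega \le 1\). The
third estimate excludes this, so \(e_\varepsilon\) has one sign on each
\(Z \cap J_j\). The \(2K\) alternation points lie in \(Z\), and consecutive ones
lie in different intervals. Each \(J_j\) therefore contains exactly one of them.
Hence there is \(\rho \in \{-1,1\}\) such that \(e_\varepsilon\) has sign
\(\rho\sigma_j\) on \(Z \cap J_j\) for every \(j\).

\paragraph{A descent direction}
Let \(v^\varepsilon\) be the derivative of \(f_\theta\) at \(\theta(\varepsilon)\) in
the direction \(\xi\). It tends uniformly to \(v\). Fix \(\varepsilon\) so small
that the conclusions above hold and that \(\sigma_j v^\varepsilon \ge c > 0\) on
every \(J_j\). As \(\eta \downarrow 0\),
\[
    F_\varepsilon - f_{\theta(\varepsilon) + \eta\rho\xi}
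        = e_\varepsilon - \eta\rho\,v^\varepsilon + O(\eta^2)
\]
uniformly on \(\R\). On \(Z\) the modulus of \(e_\varepsilon\) is bounded away from
zero, so this step lowers it by at least \(c\eta/2\) for small \(\eta\). Off \(Z\)
the weighted error is at most \(\frac34\|e_\varepsilon\|_\omega + O(\eta)\). The
new mixture lies in \(\F_K\) and has a strictly smaller weighted error, which
contradicts the optimality of \(f^\varepsilon\). So \((\mathrm E_K)\) fails. \qed

\section{The tangent Wronskian for every \texorpdfstring{\(K\)}{K}}
\label{sec:wronskian}

This appendix proves~\cite[Conjecture~2.8]{li}. Form the matrix whose rows are the
derivatives of orders \(1,\dots,2K-1\) of
\[
    \Phi(s_1z),\dots,\Phi(s_Kz),\ z\phi(s_1z),\dots,z\phi(s_{K-1}z).
\]
Divide each column by its factor \(\phi(s_iz)\), and let \(Q(z;s)\) be the
determinant of this reduced matrix.

\begin{proposition}[Wronskian identity] \label{prop:wronskian}
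    For every \(K \ge 2\), \(Q(z;s) = c_K(s)\,z^{(2K-1)(K-1)}\), where
    \[
        c_K(s) = (-1)^{\lfloor (K-1)/2 \rfloor}\,2^{K-1} s_K
        \prod_{i<K} s_i^3 \prod_{i<j<K} (s_i^2 - s_j^2)^4
        \prod_{i<K} (s_i^2 - s_K^2)^2 .
    \]
\end{proposition}

\begin{proof}
    Before reduction the determinant is the Wronskian of the first derivatives.
    Put \(u = z^2/2\) and \(m_i = -s_i^2\). Apart from the factor
    \((2\pi)^{-1/2}\), which the reduction removes, these derivatives are
    \(s_ie^{m_iu}\) and \((1+2m_iu)e^{m_iu}\). Column operations replace the second
    kind by \(2m_iue^{m_iu}\). Extracting constants from the columns gives the
    factor \((-2)^{K-1}s_K\prod_{i<K}s_i^3\).

    By the chain rule, the Wronskian of \(n\) functions in \(z\) is
    \((du/dz)^{n(n-1)/2}\) times their Wronskian in \(u\). For \(n = 2K-1\) this
    factor is \(z^{(2K-1)(K-1)}\). Placing each \(ue^{m_iu}\) directly after
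    \(e^{m_iu}\) takes \(K(K-1)/2\) transpositions. After the exponentials are
    removed, further column operations leave the confluent Vandermonde
    determinant \(\prod_{i<j}(m_j - m_i)^{n_in_j}\), with multiplicities
    \(n_i = 2\) for \(i < K\) and \(n_K = 1\). The total sign is
    \((-1)^{(K-1)(K+2)/2}\), which equals \((-1)^{\lfloor (K-1)/2 \rfloor}\) in
    each residue class of \(K\) modulo \(4\).
\end{proof}

\end{appendices}

\end{document}
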